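# Satisfiability of Strategy Logic over hereditary classes of game forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of Strategy Logic (SL) is undecidable. It becomes decidable, with finite models, when games are turn-based or have a bounded number of moves. Both restrictions concern the game form played in each state.

We consider all classes of finite game forms that are closed under deleting moves. We prove that SL, with each strategy variable reserved for one agent, has the finite-model property over such a class if, and only if, the class is *shallow*: moves are addresses of bounded length, and outcomes are computed by comparing their prefixes. Satisfiability is decidable over every shallow class, for SL and for ATL with strategy contexts. For classes generated by a *neutral mechanism*, whose moves and outcomes each mention boundedly many interchangeable alternatives, we obtain a dichotomy: SL satisfiability is decidable if the class is shallow, and undecidable otherwise.

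## 1 Introduction

Logics for multi-agent systems express what agents can achieve, and how their strategies respond to one another. Satisfiability is the design problem for these logics: it asks for a game that meets a given specification. For ATL with strategy contexts (ATLsc) [BDLM09] and for Strategy Logic (SL) [CHP07, MMV10], this problem is undecidable [TW12, MMV10]. For SL it is even equivalent to true second-order arithmetic [Psh26].

Decidability can be recovered by restricting formulas, as in the one-goal fragment of SL [MMPV17]. Laroussinie and Markey [LM13] kept the full logics and restricted the games instead. They obtained decidability, and finite models, for turn-based games and for games with a bounded number of moves. Both conditions bear on the *game form* of each state, that is, the table mapping the agents' moves to the next state. (Determinacy is studied from this local point of view in [BBL21].) Neither condition covers a vote among unboundedly many candidates, or hide-and-seek over unboundedly many places. This leaves the question of which forms can be allowed.

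In this paper we consider an arbitrary class $\mathcal G$ of finite forms closed under deleting moves, and the games, finite or not, whose forms are locally in $\mathcal G$. We define *shallow* classes by an explicit normal form. They include the two cases of [LM13], plurality voting and hide-and-seek. We prove two results.

- SL has the finite-model property over $\mathcal G$ if, and only if, $\mathcal G$ is shallow, and satisfiability is then decidable (Theorem 19). So the finite-model property implies decidability without any effectiveness assumption on $\mathcal G$.
- If $\mathcal G$ is generated by a neutral mechanism, then SL satisfiability over $\mathcal G$ is decidable if, and only if, $\mathcal G$ is shallow (Theorem 23).

Throughout, strategies are deterministic and recall the sequence of past states, and each strategy variable belongs to one agent. The positive results also hold for ATLsc, while the converses are proved for SL only. Outside neutral mechanisms we characterise the finite-model property and not decidability; Remark 24 shows that the two can differ.

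The positive direction extends the reduction to trees of [LM13], and most of the work lies in the converses. Shallow classes are a counterpart, for game forms, of bounded shrub-depth [GHN+19]. Graphs of bounded shrub-depth are pseudofinite [San22]. Graph classes of unbounded shrub-depth transduce all paths [OPS25], and Mählmann [Mäh25] showed that they contain flipped half-graphs or flipped parallel paths. Our obstructions follow this pattern, and the use of parallel copies to recover a hidden path comes from his work. Those results do not apply directly, because a form with $n$ agents is a relation of arity $n+1$, and because SL cannot test equality of moves. We use local stability theory instead. The decomposition into independent components is inspired by Baldwin and Shelah [BS85], and its reading as graph connectivity by Przybyszewski and Toruńczyk [PT25].

## 2 Definitions

### 2.1 Game forms and Strategy Logic

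We fix agents $1,\dots,n$, and write $[k]=\{1,\dots,k\}$.

**Definition 1.** A *game form* is a surjection $g\colon A_1\times\dots\times A_n\to O$, where the $A_i$ are non-empty countable sets of *moves* and $O$ is the set of *outcomes*. A *subform* keeps a non-empty subset of each $A_i$, and the outcomes that remain reachable. Forms are considered up to renaming of moves and outcomes. A *hereditary class* is a non-empty class of finite forms closed under subforms.

**Definition 2.** A *game* has a countable set of states labelled with atomic propositions, an initial state, and for each state $q$ a form $g_q$ whose outcomes are states. It is *finite* if it has finitely many states and moves. For a hereditary class $\mathcal G$, it is a *$\mathcal G$-game* if all finite subforms of all $g_q$ belong to $\mathcal G$.

A *history* is a finite sequence of states that starts in the initial state and follows the forms. A *strategy* of agent $i$ maps each history to one of her moves in its last state. Formulas of SL are given by

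$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \mathsf X\varphi \mid \varphi\,\mathsf U\,\varphi \mid \langle x\rangle\varphi \mid (i,x)\varphi .$$

Each variable $x$ belongs to one agent, and $(i,x)$ may be used only if that agent is $i$. Formulas are evaluated at a history, under an assignment of strategies to variables and agents. The quantifier $\langle x\rangle$ chooses a strategy for $x$, and $(i,x)$ assigns it to agent $i$. Temporal modalities require all agents to be assigned. They keep the assignment and extend the history along the resulting play. Sentences are evaluated in the initial state.

SL has the *finite-model property over $\mathcal G$* if every sentence that holds in a $\mathcal G$-game holds in a finite $\mathcal G$-game.

### 2.2 Address forms

**Definition 3.** A *$k$-rule* is a map $f\colon [k]^n\times\{0,\dots,k\}^{n\times n}\to[n]\times\{0,\dots,k\}\times[k]$. It defines the following form. A move is a pair $(w,t)$ of an *address* $w\in\mathbb N^k$ and a *tag* $t\in[k]$. Given moves $(w_i,t_i)_{i\in[n]}$, let $l_{ij}$ be the length of the longest common prefix of $w_i$ and $w_j$. If $f((t_i)_i,(l_{ij})_{i,j})=(i_0,h,c)$, the outcome is

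$$(\text{the prefix of length } h \text{ of } w_{i_0},\ c).$$

Subforms of such forms are *$k$-address forms*. A hereditary class is *shallow* if, for some $k$, all its members are $k$-address forms.

By padding addresses, a $k$-address form is also a $(k+1)$-address form. The following classes are shallow.

- *Turn-based forms.* The first letter of the owner's address names the successor, and the second letter distinguishes duplicate moves.
- *Forms with boundedly many moves.* Tags identify the moves, and $h=0$.
- *Plurality voting*, with ties broken by priority among the voters. An address is a candidate. The numbers $l_{ij}$ determine a voter who voted for the winner.
- *Hide-and-seek.* An address is a place, and the outcome tells whether two addresses coincide.

### 2.3 Structures of bounded depth

Let $r=n+1$. A form $g$ yields a structure $\mathbf S(g)$ on the disjoint union of its moves and outcomes, with one $r$-ary relation: $R(\bar a,o)$ holds when $g(\bar a)=o$. Given $\mathcal G$, we write $\mathcal K$ for the class of structures all of whose finite substructures embed in some $\mathbf S(g)$ with $g\in\mathcal G$.

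The *type* of a tuple over a set $B$ records which $R$-atoms with parameters in $B$ it satisfies. Equality is not one of these atoms. We write $\bar u\equiv_B\bar v$ for equality of types. We write $x\approx y$ if replacing one occurrence of $x$ with $y$ never changes the truth value of $R$. This relation is definable without equality.

**Definition 4.** A *$k$-tree* on a set $X$ consists of equivalence relations $E_1\supseteq\dots\supseteq E_k$ and a colouring with $k$ colours. We view $X$ as the set of leaves of a tree of height $k+1$. Two tuples have the same *shape* if their entries have the same colours, and satisfy the same equalities and the same relations $E_i$.

A subset $X$ of a structure $N$ is *$k$-tame* if it carries a $k$-tree in which tuples of the same shape have the same type over $N\setminus X$. It is *tame* if it is $k$-tame for some $k$. It has *finite rank* if its $r$-tuples have finitely many types over $N\setminus X$. The *depth* of $N$ is the least $k$ such that $N$ is $k$-tame in itself.

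Singletons are tame, and tame sets have finite rank. Depth is defined in the same way over any finite relational signature.

We use two facts about well-quasi-orders. First, by iterating Higman's lemma, finite rooted trees of bounded height with boundedly many colours are well-quasi-ordered by embeddings that preserve the root, the parent relation and colours. Second, consider a class of finite structures over a finite relational signature, closed under substructures. If its expansions by any fixed number of unary predicates are well-quasi-ordered by embeddings, then it has finitely many minimal non-members [Pou72].

**Lemma 5.**
1. Over any finite relational signature, "depth at most $k$" is expressed by a first-order sentence.
2. A finite-rank subset of a tame set is tame, and so is the union of two tame sets.

*Proof.* (1) A structure of depth at most $k$ is determined by its tree and by a table giving the type of each shape, and there are finitely many tables. The two facts above therefore give finitely many minimal finite structures of depth greater than $k$. By compactness, a structure has depth at most $k$ when all its finite substructures do.

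(2) Let $Y$ be tame and $D\subseteq Y$. Suppose that for some finite $S\subseteq N\setminus D$, the type of a tuple of $D$ over $S\cup(N\setminus Y)$ determines its type over $N\setminus D$. Add to the colour of each element of $D$ its relations $E_i$ to the elements of $S\cap Y$. Tuples of the same new shape have the same old shape when extended with $S\cap Y$. Hence $D$ is tame.

If $D$ has finite rank, we can take for $S$ a set separating its types. If $D=Y\setminus X$ with $X$ tame, we can take a subset of $X$ containing an $r$-tuple of each type over $N\setminus X$. Finally, $X\cup Y$ is the union of the disjoint tame sets $X$ and $Y\setminus X$. Put their trees side by side, with disjoint colours. To compare two tuples of the same shape, replace first the entries in $X$, and then the others. ∎

**Lemma 6.** If $g$ is finite and $\mathbf S(g)$ has depth at most $k$, then $g$ is a $k'$-address form, where $k'$ depends only on $k$ and $n$.

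*Proof.* We may assume that colours distinguish outcomes and the moves of each agent. For each node $u$ and colour $c$ such that at most $n+1$ children of $u$ have a leaf of colour $c$ below them, number those children. Refine the colour $c$ of each leaf by the list, level by level, of the numbers that its ancestors received for $c$.

Let $o=g(\bar a)$, and let $u$ be the lowest ancestor of $o$ that lies above some $a_i$. Any other leaf $o'$ below $u$ with the old colour of $o$ lies below a child of $u$ that contains some $a_j$. Otherwise $(\bar a,o')$ would have the old shape of $(\bar a,o)$, and $\bar a$ would have two outcomes. So at most $n+1$ children of $u$ contain this colour, and $o$ is the only leaf of its new colour below $u$.

From now on we use the new colours. Let $w(o)$ be the highest ancestor of $o$ below which $o$ is the only leaf of its colour. Then $w(o)$ and the colour determine $o$. Moreover, whenever $o=g(\bar a)$, the node $w(o)$ is an ancestor of some $a_i$.

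The address of a move $a$ is its path from the root. Its tag gives its colour and, for each $o$ such that $w(o)$ is above $a$, three data: the level of $w(o)$, the colour of $o$, and the level at which $a$ and $o$ meet. There are boundedly many tags.

Let $\bar a$ and $\bar a'$ have the same tags and prefix lengths. Let $o=g(\bar a)$, with $w(o)$ above $a_i$. The tag of $a'_i$ provides an outcome $o'$ of the same colour, with $w(o')$ above $a'_i$ at the same level. If $a_j$ is below $w(o)$, the tags show that $a_j$ meets $o$ at the level where $a'_j$ meets $o'$. Otherwise $a_j$ meets $o$ where it meets $a_i$, and likewise for $a'_j$. Thus $(\bar a,o)$ and $(\bar a',o')$ have the same shape, and $g(\bar a')=o'$. So $i$, the level of $w(o)$ and the colour of $o$ can be given by a rule. ∎

## 3 Between SL and classical logics

### 3.1 Shallow case

We use the following result on monadic second-order logic (MSO) over countable unordered labelled trees [Wal02, LM14]. Satisfiability is decidable, and every satisfiable sentence has a finitely branching model with finitely many non-isomorphic subtrees.

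**Theorem 7.** For every shallow class $\mathcal G$, satisfiability of SL and of ATLsc over $\mathcal G$-games is decidable, and both logics have the finite-model property over $\mathcal G$.

*Proof.* Let $\mathcal G$ consist of $k$-address forms. A finite $k$-address form is described by its rule and by the tree of its addresses, where each leaf is coloured with the pairs (agent, tag) that use it. These forms are therefore well-quasi-ordered by the subform relation. So finitely many of them are minimal outside $\mathcal G$; call these *forbidden*.

Every form in a $\mathcal G$-game is a $k$-address form. This follows from König's lemma, since a finite set of moves admits finitely many choices of rule, tags and prefix lengths.

We encode the unwinding of a game as a tree. Each history has a *state node*, labelled with its propositions and its rule. Below it hangs the tree of prefixes of the addresses in use. Below each address are leaves for the moves, labelled with their agent and tag. Below a prefix $u$, each outcome $(u,c)$ is a child labelled $c$, and this child is the state node of the extended history.

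The relation "these moves lead to that state node" is first-order definable. Hence a first-order sentence says that a tree is such an encoding and that no forbidden subform occurs. Every countable model of this sentence encodes a $\mathcal G$-game.

A strategy of agent $i$ is a set of leaves containing exactly one of her moves for each state node. The plays compatible with given strategies are MSO-definable paths. Sentences of SL and of ATLsc therefore translate into MSO by structural induction, which gives decidability.

A satisfiable translation has a finitely branching model with finitely many subtrees. Take as states the isomorphism types of its state nodes, with enough copies of each to keep the outcomes of each form distinct. This finite $\mathcal G$-game has the same encoding. ∎

### 3.2 From first-order logic to SL

SL can test whether two move profiles lead to the same state, by means of a later choice. A test of this kind is also used in [Psh26].

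**Proposition 8.** Assume that some form in $\mathcal G$ has at least two outcomes. From an equality-free first-order sentence $\psi$ over $R$, one can compute an SL sentence $\Phi_\psi$, without $\mathsf U$ and with at most two nested $\mathsf X$, such that:
1. if $\psi$ holds in some $N\in\mathcal K$, then $\Phi_\psi$ holds in a $\mathcal G$-game, which is finite if $N$ is;
2. if $\Phi_\psi$ holds in a game, then $\psi$ has a model, which is finite if the game is.

*Proof.* Let $\bar x$ denote a tuple with one variable per agent, and let $(\bar x)$ bind all the agents to it. Put

$$\mathrm{Eq}(\bar x,\bar y)\;=\;\neg\langle\bar z\rangle\neg\bigl[(\bar x)\mathsf X(\bar z)\mathsf X\,\mathit{win}\leftrightarrow(\bar y)\mathsf X(\bar z)\mathsf X\,\mathit{win}\bigr].$$

In the initial state, this formula depends only on the first moves of $\bar x$ and $\bar y$.

Given a game, define a structure $J$. Its elements are the moves in the initial state, and the profiles of such moves that lead to a state labelled $p$. Its relation $R(\bar a,\bar b)$ is given by $\mathrm{Eq}$. Let $J^+$ be $J$ with one more element, lying in no tuple of $R$. Quantification over $J$ or $J^+$ is expressible in SL, by a case distinction on the sort of each variable. Let $\Phi_\psi$ say that $\psi$ holds in $J$ or in $J^+$. Then (2) is immediate.

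For (1), we may take $N$ countable. By compactness, $N$ embeds in $\mathbf S(g)$ for a form $g$ whose finite subforms are in $\mathcal G$. If $N$ contains no move of some agent, then $R$ is empty in $N$, and any finite $\mathcal G$-game without $p$ will do. Otherwise, restrict $g$ to the moves in $N$.

Play $g$ in the initial state, and label with $p$ the outcomes that belong to $N$. In each successor, play a fixed form with at least two outcomes. These outcomes are sinks, and exactly one is labelled $\mathit{win}$. Since $\bar z$ can act differently after different successors, $\mathrm{Eq}$ holds exactly when the two successors are equal.

The natural map from $J$ to $N$ preserves $R$ and its negation, and it misses only elements that lie in no tuple of $R$. So $N$ satisfies the same equality-free sentences as $J$ or as $J^+$. ∎

## 4 Decomposing structures

### 4.1 Independence

In this section, $\mathbb U$ is a large saturated and strongly homogeneous structure whose countable signature contains $R$. A *model* is a small elementary substructure of $\mathbb U$. Symbols other than $R$ will be needed only in Section 6, and types still refer to $R$ alone.

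We assume that $R$ is *stable*: for no partition of its arguments are there infinite sequences such that $R(\bar a_i;\bar b_j)$ holds exactly when $i<j$.

For a model $M$, we write $A\downarrow_M B$, and say that $A$ is *independent* from $B$, if every Boolean combination of $R$-atoms with parameters in $M\cup B$ that is satisfied by a tuple of $A$ is satisfied by a tuple of $M$. We need two standard facts [Pil96, Chapter 1, §2].

- **(S1)** A type over $M$ has a unique extension to $\mathbb U$ that is finitely satisfiable in $M$. This is also its unique extension that is definable over $M$. For each atom $\varphi(\bar x;\bar y)$, its *definition* is a Boolean combination of atoms $\varphi(\bar m;\bar y)$ with $\bar m$ in $M$.
- **(S2)** The relation $\downarrow_M$ is symmetric.

They have the following consequences, in which juxtaposition denotes union.

- **(I1)** Independence of two sets can be checked on subsets of total size at most $r$. If $\bar a\downarrow_M\bar b$, the type of $\bar a\bar b$ over $M$ is determined by the types of $\bar a$ and $\bar b$ over $M$.
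- **(I2)** If $A\downarrow_M BC$ and $B\downarrow_M C$, then $AB\downarrow_M C$. By symmetry, if $AB\downarrow_M C$ and $A\downarrow_M B$, then $A\downarrow_M BC$. If $M\subseteq L$ are models, $A\downarrow_L B$ and $L\downarrow_M B$, then $A\downarrow_M B$.
- **(I3)** For small $A$ and $B$, some automorphism fixing $M$ maps $A$ to a set independent from $B$.
- **(I4)** For tuples of given lengths, $\bar a\downarrow_M\bar b$ is defined by a single first-order formula in all pairs $(N,M)$ of models with $M\subseteq N$.

Item (I1) follows from (S1). The first and last claims of (I2) follow by applying finite satisfiability twice, and (I3) is the existence of coheirs. For (I4), independence is by definition an infinite conjunction of first-order conditions on the pair. By (S1) it is also an infinite disjunction, saying that some formulas over $M$ define the type of $\bar a$ over $M\cup\bar b$. Compactness gives a single formula.

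**Definition 9.** A *bond* over $M$ is a set $B\subseteq\mathbb U\setminus M$ with $2\le|B|\le r$ that has no partition into two non-empty independent parts. For $X\subseteq\mathbb U\setminus M$, the reflexive graph $\Gamma(X)$ joins two elements when they lie in a common bond included in $X$. The set $X$ is *connected* if $\Gamma(X)$ is. The *components over $M$* are those of $\Gamma(\mathbb U\setminus M)$.

**Lemma 10.** Disjoint sets $X_1,X_2\subseteq\mathbb U\setminus M$ are independent if, and only if, no bond included in $X_1\cup X_2$ meets both. In particular, each component is independent from its complement.

*Proof.* A bond that meets both sets contradicts independence. Conversely, by (I1) we may assume that $X=X_1\cup X_2$ has at most $r$ elements, and we argue by induction on $|X|$. If both parts are non-empty, $X$ is not a bond, so it splits into non-empty sets $Y\downarrow_M Z$. Put $Y_i=Y\cap X_i$ and $Z_i=Z\cap X_i$. By induction, $Y_1\downarrow_M Y_2$ and $Z_1\downarrow_M Z_2$. Then (I2) gives $Y_1\downarrow_M X\setminus Y_1$ and $Z_1\downarrow_M X\setminus Z_1$, and hence $Y_1Z_1\downarrow_M Y_2Z_2$. ∎

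### 4.2 A criterion for finite depth

We consider two conditions.

- **(D)** There is $\ell$ such that, over every model, every component has diameter at most $\ell$.
- **(T)** If $M,M_1,M_2$ are models with $M_1\cap M_2=M$ and $M_1\downarrow_M M_2$, then no component over $M$ meets both $M_1$ and $M_2$.

**Lemma 11.** Assume (D) and (T), and let $C$ be the component of $a$ over $M$. Then the $r$-tuples of $C$ have finitely many types over $M$, and $C$ is first-order definable over $M\cup\{a\}$.

*Proof.* Suppose that $r$-tuples $\bar b_i$ of $C$, for $i\in\mathbb N$, have distinct types over $M$. Let $N\supseteq M$ be a model containing $a$, the $\bar b_i$, and the bonds of paths of length at most $\ell$ from $a$ to their entries. Take a non-principal ultrapower $(N',M')$ of $(N,M)$, embedded in $\mathbb U$ over $N$. Let $\bar b$ be the class of $(\bar b_i)_i$. By (I4), $\bar b$ lies in the component of $a$ over $M'$.

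We have $M'\cap N=M$ and $M'\downarrow_M N$, so (T) gives $C\cap M'=\emptyset$. As $C$ is independent from its complement over $M$, it is then also independent from it over $M'$. So $C$ contains the component of $a$ over $M'$. Hence $\bar b$ lies in $C$, and $\bar b\downarrow_M M'$.

The type of $\bar b$ over $M'$ is thus defined by formulas over $M$. By Łoś's theorem, the same formulas define the type of $\bar b_i$ over $M$ for almost all $i$. This is a contradiction.

We turn to definability. Each element of $C$ lies, together with $a$, in a connected set of size at most $\ell r+1$. Enumerated as tuples starting with $a$, these sets have finitely many types over $M$. Choose a representative of each type.

No bipartition of a representative is independent. So for each bipartition, some atom disagrees with the definition (S1) of the type of the first part. Let $S\subseteq M$ be finite, separate the types of the tuples of $C$, and contain the parameters of these atoms and definitions.

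Let $\theta(y,a)$ say that $y$ occurs in a tuple that starts with $a$ and has the same type over $S$ as some representative. All elements of $C$ satisfy $\theta$. Conversely, suppose such a tuple had entries outside $C$, and split it into the entries in $C$ and the others. The first part has the same type over $M$ as the corresponding part of the representative. It is independent from the complement of $C$, so it obeys the definition of that type. But the disagreement chosen for this bipartition is recorded in the type over $S$, a contradiction. ∎

**Proposition 12.** If (D) and (T) hold, then $\mathbb U$ has finite depth.

*Proof.* Let $D$ be a set of finite rank, definable over a model $M$. We first prove two claims.

*Claim 1: $D\setminus M$ is a union of components over $M$.* On tuples of $D$ of a fixed length, having the same type over $\mathbb U\setminus D$ is an $M$-definable equivalence relation with finitely many classes. So each class is $M$-definable. Suppose a tuple $\bar u$ of $D$ satisfies a Boolean combination of atoms with parameters $\bar m$ in $M\cap D$ and other parameters outside $D$. Some $\bar u'$ in $M$ puts $\bar u'\bar m$ in the class of $\bar u\bar m$, and hence satisfies the same combination. Thus $D\downarrow_M\mathbb U\setminus D$, which proves the claim.

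*Claim 2: if all these components are tame, then $D$ is tame.* Let $a\in D\setminus M$ have a $k$-tame component, defined by $\theta(\cdot,a)$. Let $S\subseteq M$ be a finite set separating the types of its tuples, and put $C_x=\theta(\mathbb U,x)$. If $x$ has the same complete first-order type over $M$ as $a$, then $C_x$ is the component of $x$. For such elements, the following hold.

- We have $x\in C_x$ and $C_x\cap S=\emptyset$, and any two sets $C_x$ are equal or disjoint.
- Each $C_x$ is $k$-tame in the substructure $C_x\cup S$.
- Let $\bar u_1,\dots,\bar u_j$, of total length at most $r$, lie in distinct sets $C_x$, and likewise $\bar u'_1,\dots,\bar u'_j$. If $\bar u_i\equiv_S\bar u'_i$ for all $i$, then the two concatenations have the same type over the complement of the sets involved.

The third property follows from Lemma 10 and (I1). All three are first-order, the second by Lemma 5 applied to the relations obtained from $R$ with parameters in $S$. By compactness, they hold for all $x$ in some $M$-definable set containing $a$.

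The union of the corresponding sets $C_x$ is tame. Indeed, take them as the classes of the top relation, with their own trees below. Add to each colour the table that maps shapes in that class to types over $S$. The third property then applies.

So every complete type over $M$ of an element of $D$ contains a formula that defines a subset of a tame set. For elements of $M$ we use singletons. By compactness, finitely many tame sets cover $D$, and Lemma 5 proves the claim.

Now suppose that $D_0=\mathbb U$ is not tame, and let $M_0$ be any model. Given a non-tame set $D_i$ of finite rank, definable over $M_i$, the claims give an element $a_i$ whose component $D_{i+1}\subseteq D_i$ over $M_i$ is not tame. Let $M_{i+1}$ be a model containing $M_i$ and $a_i$. By Lemmas 10 and 11, $D_{i+1}$ has finite rank and is definable over $M_{i+1}$.

Let $M=\bigcup_iM_i$. By saturation there is $a\in\bigcap_iD_i$, and $a\notin M$. Let $C$ be its component over $M$. By Lemma 11, the definitions of the types of its $r$-tuples all have their parameters in some $M_j$. By (S1), $C$ is independent from its complement over $M_j$. So $C$ contains the component of $a$ over $M_j$, which is $D_{j+1}$. But $a_j\in D_{j+1}\cap M$, whereas $C$ is disjoint from $M$. ∎

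### 4.3 Defining bonds without the model

Bonds are defined relative to $M$, which SL cannot see. We now recover them inside a suitable substructure. Fix $d\ge2$ and put $m=10r^2d$.

**Definition 13.** An *array* over $M$ consists of a set $P\subseteq M$ and disjoint *copies* $C^0,\dots,C^m\subseteq\mathbb U\setminus M$, identified by bijections. With $X=\bigcup_iC^i$, we require:

- **(A1)** each copy is independent from the union of the others, and permuting the copies preserves types over $M$;
- **(A2)** in $\Gamma(X)$, every vertex lies in a bond and has at most $d$ neighbours, itself included;
- **(A3)** if two $r$-tuples of $X$ have different types over $M$, they have different types over the union of $P$ and of the copies that meet neither tuple;
- **(A4)** removing any element from $P$ makes (A3) false.

Any finite set $C$ whose graph satisfies (A2) is a copy in an array with finite $P$. Use (I3) to add copies one at a time, so that (A1) follows from (I1) and (I2). The copies are disjoint, because no element is independent from the rest of a bond containing it. Then choose $P$ minimal. By (I4), an ultraproduct of arrays is again an array.

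**Proposition 14.** There is an equality-free formula $\gamma(x,y)$ over $R$, depending only on $r$ and $d$, with the following property. Take any array, and let $Y$ be a union of components of $\Gamma(C^0)$. Put $X'=Y\cup C^1\cup\dots\cup C^m$. Then $\gamma$ defines $\Gamma(X')$ in the substructure $N=P\cup X'$.

*Proof.* Let $z=2rd$. The relation $\approx$ is evaluated in $N$. A *fresh* copy is one of $C^1,\dots,C^m$ that meets none of the sets under discussion. The value of $m$ leaves enough fresh copies throughout. We make four observations.

(a) *Let $\bar u\equiv_M\bar u'$ be tuples of $X'$ of length at most $r$, and let $Z$ be the set of their neighbours. Then $|Z|\le z$ and $\bar u\equiv_{N\setminus Z}\bar u'$.* Both tuples are independent from $X\setminus Z$ by Lemma 10, so (I1) applies.

(b) *If $r$-tuples of $X'$ have the same type over $N\setminus Z$, where $Z\subseteq X'$ meets at most $z$ copies, then they have the same type over $M$.* Otherwise (A3) gives an atom that distinguishes them. By (A1), its parameters outside $P$ can be moved to fresh copies, and they then avoid $Z$.

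(c) *For each $x\in P$ there is an $r$-tuple $F$ of $N$ such that $F\not\equiv_{N\setminus Z}F'$ whenever $F'$ is a tuple of $N$ avoiding $x$ and $Z$ meets at most $z$ copies.* By (A4), some tuples $\bar u,\bar u'$ violate (A3) for $P\setminus\{x\}$. By (A3), an atom distinguishes them using parameters $F$ from $P$ and from other copies. After permuting the copies, $F$ avoids $C^0$. Pad it to length $r$.

Suppose that $F\equiv_{N\setminus Z}F'$. Move $\bar u$ and $\bar u'$ to fresh copies, by a permutation that fixes $F$. The atom still distinguishes them with parameters $F$, hence also with parameters $F'$. These parameters avoid $x$ and the copies containing the moved tuples. Undoing the permutation contradicts the choice of $\bar u$ and $\bar u'$.

(d) *Each $\approx$-class is a singleton of $P$ or lies within one copy.* For elements of $P$, apply (c) with $Z=\emptyset$. Suppose that $x\approx y$ lie in different copies, and take a bond $B\ni x$. By (b), $(x,B\setminus\{x\})$ and $(y,B\setminus\{x\})$ have the same type over $M$. In the second tuple, the first entry is independent from the rest, so $B$ is not a bond.

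Say that $F$ and $F'$ *agree outside* a list of elements if they have the same type over the elements that are $\approx$-equivalent to no member of the list. This is expressible without equality. We now define $\Gamma(X')$ in four steps.

First, $x\in X'$ if, and only if, for every $r$-tuple $F$ there is $F'$ that has no entry $\approx x$ and agrees with $F$ outside some list of $z$ elements. If $x\in X'$, move the entries of $F$ in the copy of $x$ to a fresh copy, and use (a) and (d). If $x\in P$, the condition fails by (c) and (d).

Second, by (a), (b) and (d), two tuples of $X'$ of length at most $r$ have the same type over $M$ if, and only if, they agree outside some list of $z$ elements of $X'$.

Third, let $\bar u,\bar v$ be tuples of $X'$ of total length at most $r$. Then $\bar u\downarrow_M\bar v$ if, and only if, there are $rd+1$ tuples $\bar u_j$ of $X'$, pairwise disjoint modulo $\approx$, with $\bar u_j\bar v\equiv_M\bar u\bar v$. If $\bar u\downarrow_M\bar v$, obtain them by moving $\bar u$ to fresh copies. Conversely, some $\bar u_j$ avoids the neighbours of $\bar v$, and so is independent from $\bar v$. Independence depends only on the joint type over $M$.

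Finally, let $\gamma(x,y)$ say that $x$ and $y$ occur in an $r$-tuple of $X'$ whose positions cannot be split into two non-empty independent groups. The entries of such a tuple form a bond or a singleton. Conversely, any $r$-tuple enumerating a bond has this property, even with repetitions: two independent groups that cover the bond could be shrunk to a partition of it. ∎

## 5 The finite-model property

In this section we assume:

**(F)** every equality-free sentence that holds in a member of $\mathcal K$ has a finite model.

We fix an infinite structure in $\mathcal K$, and let $\mathbb U$ be a large saturated model of its theory. Then $\mathbb U$ and its substructures belong to $\mathcal K$.

**Lemma 15.** The relation $R$ is stable in $\mathbb U$.

*Proof.* Otherwise, Ramsey's theorem and compactness give an indiscernible sequence $(\bar a_q\bar b_q)_{q\in\mathbb Q}$ such that $R(\bar a_p;\bar b_q)$ holds exactly when $p<q$. Let $N$ be the substructure on its entries. The quotient $N/{\approx}$ is unstable and interpretable in $(\mathbb Q,<)$. So it is $\omega$-categorical and does not have the independence property.

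By Shelah's theorem [She90, II.4.7], an unstable theory without the independence property defines a strict partial order on tuples with an infinite chain. We conclude with a well-known argument. By $\omega$-categoricity, two members of the chain lie in the same orbit, and this orbit is definable. It is non-empty and has no maximal element. The sentence expressing this, together with the axioms of partial orders, has no finite model. Replacing equality with $\approx$ in it contradicts (F). ∎

The second obstruction is an odd number of rays.

**Lemma 16.** Let $\Gamma$ be a reflexive symmetric graph. Assume that each component has a level function $\lambda$, onto $\mathbb N$ or onto $\mathbb Z$, with

$$|\lambda x-\lambda y|\le\operatorname{dist}(x,y)\le|\lambda x-\lambda y|+2 .$$

If the number of components of the first kind is finite and odd, then $\Gamma$ satisfies an equality-free sentence that has no finite model.

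*Proof.* Choose a vertex of level $0$, called a *tip*, in each component of the first kind. A vertex is *inner* if two vertices at distance exactly $10$ from it are at distance at least $16$ from each other. The sentence quantifies the tips existentially, and states reflexivity, symmetry and the following.

1. Distinct tips are at distance greater than $100$. The spheres of radius $2,\dots,100$ around a tip are non-empty and have diameter at most $4$.
2. Suppose $\operatorname{dist}(u,v)=\operatorname{dist}(v,x)=\operatorname{dist}(v',y)=10$ and $\operatorname{dist}(v,v')\le4$. Suppose also that $\operatorname{dist}(v,y),\operatorname{dist}(v',x)\ge10$ and $\operatorname{dist}(u,x),\operatorname{dist}(u,y)\ge20$. Then $\operatorname{dist}(x,y)\le4$.
3. No tip is inner, and every vertex that is not inner is within distance $11$ of a tip.

We check these in $\Gamma$. Item 1 holds because a sphere around a tip spans at most three consecutive levels. For item 2, assume by symmetry that $\lambda u<\lambda v$. Since $x$ and $y$ are far from $u$, we get $\lambda x\ge\lambda v+8$ and $\lambda y\ge\lambda v'+8$. So both lie above $v$ and $v'$. It follows that $\lambda x\ge\lambda v'+8\ge\lambda y-2$, and symmetrically $\lambda y\ge\lambda x-2$. For item 3, tips are not inner by item 1. If the levels $\lambda v\pm10$ both exist, geodesics from $v$ towards them show that $v$ is inner.

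Suppose now that a finite graph satisfies the sentence. Let $S_j$ be the sphere of radius $j$ around a tip $a$. All $S_j$ have diameter at most $4$, by induction on $j$. Indeed, for $j>100$ and $x,y\in S_j$, take $u\in S_{j-20}$ and $v\in S_{j-10}$ on a geodesic from $a$ to $x$, and $v'\in S_{j-10}$ on a geodesic from $a$ to $y$. Then item 2 applies. Consequently, vertices of $S_i$ and $S_j$ are at distance at most $|i-j|+4$.

Let $S_k$ be the last non-empty sphere, so $k\ge100$, and let $x\in S_k$. The vertices at distance $10$ from $x$ lie in $S_{k-10},\dots,S_{k-6}$. So $x$ is not inner, and it is within distance $11$ of a tip $b\ne a$.

Any vertex of $S_j$ with $10\le j\le k-10$ is inner. It is at distance exactly $10$ from a vertex of $S_{j-10}$, and from a vertex of some $S_i$ with $i\ge j+6$, found on a geodesic towards $S_{j+10}$. So every tip in this component is within distance $100$ of $a$ or $b$, and hence is one of them. Every component with a tip thus has exactly two, which contradicts the odd number of tips. ∎

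**Lemma 17.** There is $\ell$ such that, over every model, $\Gamma(X)$ has diameter at most $\ell$ for every finite connected set $X$.

*Proof.* Otherwise, for each $t$, some $\Gamma(X)$ has a geodesic $v_0,\dots,v_t$. Choose bonds $B_i\subseteq X$ containing $v_{i-1}$ and $v_i$, and let $C$ be their union. Let $\lambda$ be the distance from $v_0$ in $\Gamma(C)$. Then $\lambda v_i=i$, and the elements of $B_i$ have level $i-1$ or $i$. So every $x$ is adjacent to $v_{\lambda x}$. The inequalities of Lemma 16 follow, and every vertex has at most $d=4r$ neighbours.

Extend each $C$ to an array, and take a non-principal ultraproduct over $t$. In each copy, two components have their levels in $\mathbb N$, one counted from each end. All other components have their levels in $\mathbb Z$.

Let $Y$ be the component of $v_0$ in $C^0$. Proposition 14 gives a structure in $\mathcal K$ in which $\gamma$ defines a graph as in Lemma 16, with $2m+1$ components of the first kind. This contradicts (F). ∎

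**Lemma 18.** Conditions (D) and (T) hold.

*Proof.* Condition (D) follows from Lemma 17. Suppose that (T) fails, so that a finite connected set $G$ meets both $M_1$ and $M_2$. We build a chain of copies of $G$.

Start with $L_0=M_1$, $L_1=M_2$ and $H_0=M_1\cup M_2\cup G$. Given $H_i\supseteq L_i\cup L_{i+1}$, use (I3) to map it, by an automorphism fixing $L_{i+1}$, to a set $H_{i+1}\downarrow_{L_{i+1}}H_{\le i}$. Let $L_{i+2}$ be the image of $L_i$. Stop at $H_t$, and let $G_i$ be the copy of $G$ in $H_i$. Consecutive sets $G_i$ intersect, and $L_i\downarrow_M L_{i+1}$ for all $i$.

We claim that $H_{>i}\downarrow_M H_{<i}$. By finite satisfiability, the entries of a tuple of $H_{>i}$ can be replaced successively with elements of $L_t,L_{t-1},\dots,L_{i+1}$. This gives $H_{>i}\downarrow_{L_{i+1}}H_{\le i}$. Next, $H_{<i}\downarrow_{L_i}L_{i+1}$ and $L_i\downarrow_M L_{i+1}$ give $H_{<i}\downarrow_M L_{i+1}$, by (I2). Symmetry and (I2) now give the claim.

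Assign to each element of the connected set $\bigcup_iG_i$ an index $i$ such that it lies in $G_i$, using both $0$ and $t$. By the claim, the indices in a bond form an interval. So adjacent elements have indices that differ by less than $r$, and the diameter is at least $t/r$. For large $t$ this contradicts Lemma 17. ∎

We now drop assumption (F) and state our first main result.

**Theorem 19.** For a hereditary class $\mathcal G$ of game forms, the following are equivalent:
1. $\mathcal G$ is shallow;
2. SL has the finite-model property over $\mathcal G$;
3. every SL sentence without $\mathsf U$ and with at most two nested $\mathsf X$ that holds in a $\mathcal G$-game holds in some finite game.

When they hold, satisfiability of SL and of ATLsc over $\mathcal G$-games is decidable.

*Proof.* Theorem 7 gives (1)⇒(2) and decidability, and (2)⇒(3) is trivial.

Assume (3). If all forms in $\mathcal G$ have one outcome, then $\mathcal G$ is shallow. Otherwise Proposition 8 gives (F). By Lemmas 15 and 18 and Proposition 12, every structure in $\mathcal K$ has finite depth.

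If the structures $\mathbf S(g)$ with $g\in\mathcal G$ had unbounded depth, then by Lemma 5 some ultraproduct of them would have infinite depth. Since it belongs to $\mathcal K$, this is impossible. Lemma 6 now shows that $\mathcal G$ is shallow. ∎

## 6 Neutral mechanisms

Fix a countably infinite set $\mathbb A$ of *alternatives*.

**Definition 20.** A *basic set* is the set of $j$-tuples of distinct alternatives, for some $j\ge0$, taken up to a group of permutations of the $j$ positions. The *support* of an element is the set of alternatives it mentions. A *neutral mechanism* is a form $g$ whose sets of moves and of outcomes are finite disjoint unions of basic sets, and which commutes with all permutations of $\mathbb A$. It *generates* the hereditary class of its finite subforms.

These are the orbit-finite sets of [BKL14]. For instance, a move may be a candidate, a set of three candidates, or a ranked shortlist with a yes/no vote attached.

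Fix a neutral mechanism $g$, and let $\mathcal G$ be the class it generates. Expand $\mathbf S(g)$ with the alternatives, as elements lying in no tuple of $R$, and with the maps from tuples of alternatives onto the basic sets. Let $\mathbb U$ be a large saturated model of the resulting theory. A model $M$ consists of all elements supported by some small infinite set of alternatives. We call the other alternatives *new*. The *new support* of an element is the set of new alternatives in its support.

**Lemma 21.** The relation $R$ is stable, condition (D) holds, and sets with disjoint new supports are independent.

*Proof.* The structure is interpretable in a pure set, so it is stable. The pair $(\mathbb U,M)$ is interpretable in a set with one infinite and co-infinite predicate, whose theory is complete and $\omega$-categorical. By (I4), each relation $\operatorname{dist}(x,y)\le j$ is definable in this theory. Only finitely many of these relations are distinct, which gives (D).

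For the last claim, let a formula hold of a tuple from the first set, with parameters from $M$ and the second set. Swapping the new alternatives of the tuple with unused alternatives of $M$ fixes the parameters and moves the tuple into $M$. ∎

**Lemma 22.** If (T) fails, then satisfiability over $\mathcal G$-games and satisfiability over finite $\mathcal G$-games are undecidable, even for SL sentences without $\mathsf U$ and with at most two nested $\mathsf X$.

*Proof.* If $g$ has a single outcome, there are no bonds and (T) holds. So Proposition 8 applies. As (T) fails, over some $M$ there is a finite connected set $G$ containing elements $a$ and $e$ with disjoint new supports. Let $s=|G|$, and put

$$\rho=s(r+2),\qquad c=s(r\rho+1),\qquad D=s(2r\rho+1)+1 .$$

Let $L$ be an even number, large compared with these constants.

*Assembling a graph.* Let $H$ be a finite graph without isolated vertices and of degree at most a fixed $d_0$. Replace each edge with $D$ internally disjoint paths of length $L$, obtaining a bipartite graph $H'$. Give each vertex on the side of the original vertices a private copy of the new support of $a$. Give each vertex on the other side a private copy of that of $e$.

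For each edge $f$ of $H'$, let $G_f$ be the image of $G$ under a permutation that fixes $M$, sends these two supports to their copies at the ends of $f$, and sends the other new alternatives of $G$ to fresh ones. Let $C=\bigcup_fG_f$, and let $a_v$ be the copy of $a$ at a vertex $v$ of $H$.

Choose for each $x\in C$ an edge $f(x)$ with $x\in G_{f(x)}$. Let $\delta$ denote distance in the line graph of $H'$. The sets $G_f$ of incident edges intersect, while those of non-incident edges are disjoint. By Lemma 21, the edges assigned to a bond form a connected subgraph. Hence, in $\Gamma(C)$,

$$\delta(f(x),f(y))/r\ \le\ \operatorname{dist}(x,y)\ \le\ s\,\bigl(\delta(f(x),f(y))+1\bigr).$$

The upper bound holds for any edges whose sets contain $x$ and $y$. In particular, the degree of $\Gamma(C)$ is bounded independently of $H$.

*Recovering the graph.* Call $x$ a *hub* if there are $D$ pairwise non-adjacent elements within distance $\rho$ of $x$. Each $a_v$ is a hub: take one element from the $(r+2)$-th set $G_f$ on each of $D$ paths leaving $v$.

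Conversely, if $f(x)$ is at distance greater than $r\rho$ from all edges incident with original vertices, then fewer than $D$ elements lie within distance $\rho$ of $x$. So every hub is within distance $c$ of some $a_v$. As $L$ is large, "distance at most $2c$" is an equivalence relation on hubs, with one class for each vertex of $H$.

Join two distinct classes if some path of length at most $sL+2c$ links them while staying at distance greater than $c$ from all hubs of other classes. If $uv$ is an edge of $H$, one of its subdivided paths provides such a path, since $L$ is large. If it is not, any path between the two classes has an element $x$ such that $f(x)$ is within distance $r$ of an edge incident with a third original vertex $w$. Then $\operatorname{dist}(x,a_w)\le c$. So this equality-free definition recovers $H$.

Extend $C$ to a finite array and apply Proposition 14 with $Y=C^0$. The alternatives themselves lie in no bond, and by minimality none belongs to $P$. We thus obtain a finite member of $\mathcal K$ in which fixed equality-free formulas interpret $m+1$ disjoint copies of $H$.

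*Reduction.* No decidable set separates the domino systems that tile some torus from those that do not tile the plane [GK72]. A tiled torus can be coded by a graph whose degree is bounded independently of the system, using gadgets for the two successor maps and pendant paths for the tiles. For a system $T$, let $\psi_T$ say that a graph codes a non-empty set with two commuting maps and a correct tiling. It holds in disjoint unions of coded tori, and it has a model only if $T$ tiles the plane.

Translate $\psi_T$ through the interpretation above, and add that the hub equivalence is a congruence. This gives an equality-free sentence $\psi$. If $T$ tiles a torus, then $\Phi_\psi$ holds in a finite $\mathcal G$-game. If $\Phi_\psi$ holds in any game, then $T$ tiles the plane. ∎

**Theorem 23.** Let $\mathcal G$ be generated by a neutral mechanism. Satisfiability of SL over $\mathcal G$-games is decidable if, and only if, $\mathcal G$ is shallow. The same holds for satisfiability over finite $\mathcal G$-games.

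*Proof.* If $\mathcal G$ is shallow, apply Theorem 7. Conversely, if either problem is decidable, then (T) holds by Lemma 22. By Lemma 21 and Proposition 12, $\mathbb U$ has finite depth. This depth bounds that of $\mathbf S(g')$ for all $g'\in\mathcal G$, and Lemma 6 concludes. ∎

Plurality voting is on the decidable side. For the other side, let agent 1 propose an ordered pair of distinct alternatives, and let agent 2 say "first" or "second" to select the outcome. If $\alpha$ and $\beta$ are new, the move $(\alpha,\beta)$ forms a bond with the outcome $\alpha$, and another with the outcome $\beta$. So (T) fails, and satisfiability is undecidable, although agent 2 has only two moves.

**Remark 24.** Neutrality cannot be dropped from Theorem 23. Let two agents each name a rational number, and let the outcome tell whether the first number is smaller than the second. Let $\mathcal G$ consist of the finite subforms.

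Consider the sentence saying that every move of agent 1 has a reply reaching $p$, and every move of agent 2 has a reply reaching $\neg p$. It holds in a game that starts with the infinite form. It holds in no finite $\mathcal G$-game, since the sets of replies reaching $p$ form a chain, whose least member would be non-empty. So $\mathcal G$ is not shallow.

Yet satisfiability over $\mathcal G$-games is decidable. By compactness, each of their forms is given by a linear order on the moves. So the encoding of Theorem 7 applies with linearly ordered children. Every countable tree of this kind embeds in the ordered tree $\mathbb Q^*$, which is MSO-interpretable in the binary tree, and Rabin's theorem [Rab69] applies.

## 7 Conclusion

Turn-based forms and forms with boundedly many moves are instances of a single normal form. Among hereditary classes, this normal form describes exactly when SL has the finite-model property. Among classes generated by neutral mechanisms, it also describes exactly when satisfiability is decidable.

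Two questions remain open. One is to classify decidability for mechanisms over ordered alternatives, such as auctions, where Remark 24 shows that new decidable cases appear. The other is to find the corresponding characterisations for ATLsc, which keeps only one strategy per agent and may therefore tolerate more forms.
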